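# Minimax Convergence Analysis of One-Pass Kernel Learning with General Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** For least-squares regression in a reproducing kernel Hilbert space (RKHS), one pass of averaged stochastic gradient descent (SGD) attains the minimax rate under the standard source and capacity conditions. For other losses and general kernels, such rates have been established only for batch methods. In this paper, we give a one-pass algorithm with the same cost as SGD whose expected squared error is $\mathcal O(n^{-2s\alpha/(2s\alpha+1)})$, where $\alpha$ is the capacity exponent and $s\ge(\alpha-1)/(2\alpha)$ is the source exponent. The result holds for every bounded kernel and input distribution, allows bounded targets outside the RKHS, and does not saturate as $s$ grows. It covers the logistic, pinball, Huber and Poisson losses. For self-concordant losses and $s>1/2$, we further show that an online Newton version is asymptotically equivalent to a least-squares recursion linearized at the true solution. We also prove that the rate is minimax optimal, and that averaged constant-stepsize SGD cannot attain it over this class of losses for any $\alpha>1$.

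## 1 Introduction

SGD is a standard way to train kernel predictors on streaming data, because it makes one inexpensive update per sample. Its behavior under the square loss is well understood. Suppose that the eigenvalues of the kernel operator decay as $i^{-\alpha}$ and that the target lies in the range of the $s$-th power of this operator. Dieuleveut and Bach (2016) showed that averaged SGD with a large stepsize attains the minimax rate $n^{-2s\alpha/(2s\alpha+1)}$ for $(\alpha-1)/(2\alpha)<s\le1$. Tail averaging removes the restriction $s\le1$ (Mücke et al., 2019).

For other losses, existing methods are of two types. *Batch* methods minimize a regularized empirical risk. They attain the optimal rate for logistic regression and related problems (Marteau-Ferey et al., 2019; Beugnot et al., 2021), but revisit the data many times. *One-pass* methods apply SGD to the loss directly. For a general kernel and a fixed non-quadratic loss, the prediction error bounds known to us do not improve with $\alpha$.

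The obstacle is that optimal rates require large stepsizes, under which the iterates fluctuate widely. A linear gradient averages these fluctuations out, whereas a nonlinear gradient turns them into a bias (Dieuleveut et al., 2020). Dieuleveut and Bach (2016) left open the extension of their rates to losses such as the logistic loss, and proposed that an online Newton algorithm with the running time of SGD should achieve it.

*This paper resolves that problem, over the whole range of exponents in which one pass of SGD is optimal for least squares.*

### 1.1 Our Contributions

Our algorithms couple a fast linear recursion with a slowly updated *support function*, around which the loss is linearized.

The first algorithm attains the least-squares rate at every sample size (Theorem 2). It needs no smoothness of the loss, no knowledge of the eigenfunctions, and no kurtosis or sup-norm embedding condition. The second is an online Newton algorithm for self-concordant losses. It attains the rate of Beugnot et al. (2021) for every $s>1/2$, with a leading constant that does not involve the worst-case curvature of the loss (Theorem 3). Theorem 4 gives a matching lower bound, and shows that averaged constant-stepsize SGD is limited to the rate $n^{-2s/(2s+1)}$.

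The analysis has two main technical ingredients.

(a) Arguments based on self-concordance need the iterate to be uniformly close to the target, which a general kernel does not guarantee when the target lies outside the RKHS. We instead clip the support function, so that the linearization error contracts pointwise. We then show that the fast recursion transmits an arbitrary $L^2$ error with a gain close to one.

(b) In a Newton step, the base functions of the fast recursion depend on the support, so the source condition refers to the wrong operator. We bound the resulting change of the spectral filters, and refine the error recursively to reach every source exponent.

### 1.2 Related Work

**Least squares.** Online kernel regression was studied by Ying and Pontil (2008), Tarrès and Yao (2014), Dieuleveut and Bach (2016) and Mücke et al. (2019). Our Theorem 1 uses the covariance recursion technique of this literature, in particular Bach and Moulines (2013) and Jain et al. (2017).

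**Batch methods for general losses.** Steinwart and Christmann (2008) analyze clipped regularized estimators. For self-concordant losses, Marteau-Ferey et al. (2019) introduced source and capacity conditions in terms of the Hessian and obtained optimal rates for $1/2\le s\le1$. Beugnot et al. (2021) reached larger $s$ by iterated Tikhonov regularization.

**One-pass kernel methods for general losses.** Ying and Zhou (2006, 2017) give capacity-independent rates. Guo et al. (2023) treat robust losses whose scale parameter grows with the sample size. Babichev and Bach (2018) propose averaging the predictions of SGD. The closest result is that of Bai et al. (2025), who obtain optimal rates for general losses on spheres by truncating an explicitly known basis of spherical harmonics. Our algorithms use only kernel evaluations.

**Linearization and two time-scale methods.** Running least-mean-squares on a quadratic model of the loss is due to Bach and Moulines (2013), whose guarantee is finite-dimensional and requires a kurtosis bound. Quadratic models with a fixed curvature go back to Böhning and Lindsay (1988). They were used for generalized linear prediction by Agarwal et al. (2014), and Chen et al. (2026) give a related accelerated streaming method in finite dimension. Geometrically growing stages appear in Frostig et al. (2015). Our proof of Theorem 3 substitutes a preliminary error bound back into a linear recursion with changing base functions finitely many times. Xu et al. (2020) use this device for the critic of an actor-critic algorithm.

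## 2 Preliminaries

### 2.1 Problem Formulation

We observe i.i.d. copies of $(X,Y)$. Let $\phi$ be a feature map into a separable Hilbert space $\mathcal H$ with $\|\phi(X)\|\le R$, and write $h_\theta=\langle\theta,\phi(\cdot)\rangle$. Define $S:\mathcal H\to L^2(P_X)$ by $S\theta=h_\theta$, and set $\Sigma=S^*S$ and $T=SS^*$. We write $\|\cdot\|_2$ for $L^2$ norms. For a positive operator $A$, let
$$\|v\|_A^2=\langle v,Av\rangle,\qquad N_A(\lambda)=\operatorname{tr}\big(A(A+\lambda)^{-1}\big).$$

The loss $\ell(y,t)$ is convex in $t$, with a measurable subgradient $\ell'(y,t)$. Let $\psi(x,t)=\mathbb E[\ell'(Y,t)\mid X=x]$. The target $h^*$ is an element of the $L^2$ closure of $S\mathcal H$ that satisfies the optimality condition
$$\mathbb E[\psi(X,h^*(X))\phi(X)]=0.\tag{1}$$
The model need not be well specified, and $h^*$ need not belong to $S\mathcal H$. The excess risk is $\mathcal E(\theta)=\mathbb E[\ell(Y,h_\theta(X))-\ell(Y,h^*(X))]$.

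### 2.2 One-Pass Algorithms

Both algorithms call the following routine, which takes a support function $\tilde h$ and a curvature $w$.

> **Stage$(\tilde h,w,\gamma,m)$.** Set $\theta_0=0$. For $k=1,\dots,2m$, draw a fresh sample, set $t_k=\tilde h(X_k)$, and update
> $$\theta_k=\theta_{k-1}-\gamma\big[\ell'(Y_k,t_k)+w(Y_k,t_k)\big(h_{\theta_{k-1}}(X_k)-t_k\big)\big]\phi(X_k).$$
> Return $\frac1m\sum_{k=m+1}^{2m}\theta_k$.

The constants $M,\mu,\beta,s,\alpha$ below are defined in Section 2.3.

> **Algorithm 1 (clipped support).** Let $c=\mu/\beta$, $\nu=\min\{1,\alpha/(2s\alpha+1)\}$, $0<\gamma_0\le c/(288R^2)$ and $\hat\theta_0=0$. For $j=1,2,\dots$:
> 1. Set $m_j=\lceil(1+c/4)^j\rceil$ and $\gamma_j=\gamma_0m_j^{\nu-1}$.
> 2. Let $\tilde h$ be $h_{\hat\theta_{j-1}}$ clipped to $[-M,M]$.
> 3. Set $\hat\theta_j=\text{Stage}(\tilde h,\beta,\gamma_j/\beta,m_j)$.
>
> At any time, output the result of the last completed stage.

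> **Algorithm 2 (online Newton).** Given $n$ and $\lambda$, let $s'=\min\{s,1\}$, $J=\lceil4(s-s')\rceil$, $m'=\lceil n/\log n\rceil$ and $m=\lfloor(n-(2J+1)m')/2\rfloor$.
> 1. Run Algorithm 1 with exponent $s'$ on $m'$ samples to obtain $\theta^{(0)}$.
> 2. For $j=1,\dots,J$, set $\theta^{(j)}=\text{Stage}(h_{\theta^{(j-1)}},\ell'',1/(\lambda m'),m')$.
> 3. Output $\hat\theta=\text{Stage}(h_{\theta^{(J)}},\ell'',1/(\lambda m),m)$.

Each sample is used in one update, which evaluates two functions. As with SGD, $n$ samples therefore cost $\mathcal O(n^2)$ kernel evaluations, or $\mathcal O(nd)$ operations and $\mathcal O(d)$ memory with $d$ explicit features. Only the support is clipped, so the output belongs to $\mathcal H$.

### 2.3 Technical Assumptions

**Assumption 1.** There are positive constants $M,G$ and $\mu\le\beta$ such that $|h^*|\le M$ and, for almost every $x$ and all $|t|\le M$,
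$$\mu\le\frac{\psi(x,t)-\psi(x,h^*(x))}{t-h^*(x)}\le\beta\quad(t\ne h^*(x)),\qquad \mathbb E[\ell'(Y,t)^2\mid X=x]\le G^2.$$

Given $|h^*|\le M$, this holds in the following cases.

| Loss | Condition on $Y$ given $X=x$ | $\mu$ | $\beta$ |
|---|---|---|---|
| Logistic | none | $e^{-M}/4$ | $1/4$ |
| Pinball | density at most $p_1$, and at least $p_0$ within distance $r_0$ of $h^*(x)$ | $p_0\min\{1,r_0/(2M)\}$ | $p_1$ |
| Huber (threshold 1) | mass at least $p_0$ within distance $1/2$ of $h^*(x)$ | $p_0\min\{1,1/(4M)\}$ | $1$ |
| Poisson | bounded second moment | $e^{-M}$ | $e^M$ |

In the first three cases the upper bound $\beta$ holds for all real $t$. Integrating $\psi$ in $t$ and using (1) then gives
$$\mathcal E(\theta)\le\tfrac\beta2\|h_\theta-h^*\|_2^2.\tag{2}$$

The next assumption is the usual one in the least-squares literature.

**Assumption 2.** For some $s>0$ and $\alpha\ge1$, we have $h^*=T^sv$ with $\|v\|_2\le B$, and $N_\Sigma(\lambda)\le Q\lambda^{-1/\alpha}$ for all $\lambda>0$.

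For Algorithm 2 we use its Hessian counterpart instead.

**Assumption 3.** The loss is three times differentiable in $t$, with $0<\ell''\le\beta$ and $|\ell'''|\le\ell''$, and $h^*=h_{\theta^*}$. With $H=\mathbb E[\ell''(Y,h^*(X))\,\phi\otimes\phi]$, there are $s>1/2$ and $\alpha\ge1$ such that
$$\theta^*=H^{s-1/2}v\ \text{ with }\|v\|\le B,\qquad N_H(\lambda)\le Q\lambda^{-1/\alpha}\ \text{ for all }\lambda>0.$$

Assumptions 1 and 3 give $\mu\Sigma\preceq H\preceq\beta\Sigma$. Hence $\xi=\ell'(Y,h^*(X))\phi(X)$ satisfies $\mathbb E[\xi\otimes\xi]\preceq\sigma_*^2H$ for a finite $\sigma_*$. For well-specified logistic regression, $\sigma_*=1$.

## 3 Main Results

We first analyze one stage as a linear recursion, and then derive the rates of the two algorithms.

### 3.1 Convergence Analysis of the Linear Recursion

Let $Z_k$ be i.i.d. copies of $Z$, and let $b(Z)\in\mathcal H$ satisfy $\|b\|\le R_b$. Consider
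$$\theta_k=\theta_{k-1}-\gamma\big(\langle\theta_{k-1},b(Z_k)\rangle-\zeta(Z_k)\big)b(Z_k),\qquad\theta_0=0,\qquad\hat\theta=\frac1m\sum_{k=m+1}^{2m}\theta_k.\tag{3}$$
Define $S_b\theta=\langle\theta,b(\cdot)\rangle\in L^2(P_Z)$, $A=S_b^*S_b$ and $T_b=S_bS_b^*$. Let $\lambda=1/(\gamma m)$, and define the filters
$$p(u)=\frac1m\sum_{k=m+1}^{2m}(1-\gamma u)^k,\qquad q_i(u)=\frac\gamma m\sum_{k=\max\{i,m+1\}}^{2m}(1-\gamma u)^{k-i},\qquad g=\sum_{i=1}^{2m}q_i.$$

**Theorem 1.** *Suppose that $\gamma R_b^2\le1/2$ and $\zeta=h+\varepsilon$, where $h\in L^2(P_Z)$, $\mathbb E[\varepsilon b]=0$ and $\mathbb E[\varepsilon^2b\otimes b]\preceq\sigma^2A$. Then*
$$\hat\theta=g(A)S_b^*h+\sum_{i=1}^{2m}q_i(A)\,\varepsilon(Z_i)b(Z_i)+\rho,$$
*where $\mathbb E\rho=0$. Moreover, with $D(h)=\langle h,(T_b+\lambda)^{-1}h\rangle$,*
$$\mathbb E\|\rho\|_{A+\lambda}^2\le\frac{32\gamma R_b^2\sigma^2N_A(\lambda)+36R_b^2D(h)}m,\tag{4}$$
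$$\mathbb E\|\hat\theta-\mathbb E\hat\theta\|_{A+\lambda}^2\le\frac{48\sigma^2N_A(\lambda)+72R_b^2D(h)}m.\tag{5}$$

The function $h$ need not be smooth or bounded, so it can absorb the linearization error. Adding an error $f$ to $h$ moves the mean prediction by at most $\|f\|_2$. Its contribution to the variance bound is of order $R_b^2D(f)/m\le\gamma R_b^2\|f\|_2^2$. The proof is in Appendix B.

### 3.2 Convergence Analysis of the Clipped Algorithm

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $a=\min\{2s,\,2s\alpha/(2s\alpha+1)\}$. For every $n\ge1$, the output $\hat\theta$ of Algorithm 1 after $n$ samples satisfies*
$$\mathbb E\|h_{\hat\theta}-h^*\|_2^2\le C_s\left(\frac{B^2}{c^2\gamma_0^{2s}}+\frac{G^2Q\gamma_0^{1/\alpha}}{c\beta^2}+M^2\right)(cn)^{-a},$$
*where $C_s$ depends only on $s$. If $s\ge1/2$ and $\theta^*$ is the minimum-norm element with $h_{\theta^*}=h^*$, then also*
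$$\mathbb E\|\hat\theta-\theta^*\|^2=\mathcal O\big(n^{-(2s-1)\alpha/(2s\alpha+1)}\big).$$

By (2), the excess logistic, pinball and Huber risks are $\mathcal O(n^{-2s\alpha/(2s\alpha+1)})$ whenever $s\ge(\alpha-1)/(2\alpha)$. For smaller $s$ the rate is $n^{-2s}$. This equals the least-squares rate of Dieuleveut and Bach (2016), and we do not claim optimality there. As in their work, the stepsize depends on $s$ and $\alpha$.

*Proof Sketch of Theorem 2.* The full proof is in Appendix C.

**Step 1.** *Contracting the linearization error.* A stage regresses $\tilde h-\ell'(Y,\tilde h)/\beta$ on $\phi$. Up to noise, this response is $h^*+f$, where $|f|\le(1-c)|\tilde h-h^*|$ pointwise.

**Step 2.** *Bounding one stage.* By Theorem 1, a stage multiplies the squared error by at most $1-c/2$ and adds a least-squares error.

**Step 3.** *Summing over stages.* The stage lengths grow slowly enough that the contraction dominates, so no logarithmic factor appears. ∎

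### 3.3 Convergence Analysis of the Online Newton Algorithm

The constant in Theorem 2 is polynomial in $\beta/\mu$, which is $e^M$ for the logistic loss. Newton steps remove this factor from the leading term. For a stage with filters $p,q_i$ and samples $(X_i,Y_i)$, define
$$\Lambda=-p(H)\theta^*-\sum_{i=1}^{2m}q_i(H)\xi_i,\qquad\xi_i=\ell'(Y_i,h^*(X_i))\phi(X_i).\tag{6}$$

**Theorem 3.** *Suppose Assumptions 1 and 3 hold. Run Algorithm 2 with $\lambda=\lambda_0n^{-\alpha/(2s\alpha+1)}$ for a fixed $\lambda_0>0$, and let $\Lambda$ be given by (6) for the last stage. As $n\to\infty$, there are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that*
$$\mathbb E\big[\|\hat\theta-\theta^*-\Lambda\|_{H+\lambda}^2\mathbf 1_{\Omega_n}\big]=o(\lambda^{2s}),$$
$$\mathbb E\big[\mathcal E(\hat\theta)\mathbf 1_{\Omega_n}\big]\le\frac12\Big(\frac se\Big)^{2s}B^2\lambda^{2s}+\frac{4\sigma_*^2Q\lambda^{-1/\alpha}}n+o(\lambda^{2s}).$$

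With $\lambda_0=(\sigma_*^2Q/B^2)^{\alpha/(2s\alpha+1)}$, the leading term is $C_sB^{2/(2s\alpha+1)}(\sigma_*^2Q/n)^{2s\alpha/(2s\alpha+1)}$, which involves neither $M$ nor $\mu$. By Lemma 4, an oracle that runs the last stage with support $h^*$ has the same expansion $\theta^*+\Lambda$. Hence, to first order, the algorithm loses nothing by not knowing where to linearize. Unlike Theorem 2, this statement is asymptotic, and its remainder terms depend on $\mu$.

*Proof Sketch of Theorem 3.* The full proof is in Appendix D.

**Step 1.** *Obtaining a preliminary bound.* Theorem 2 makes the support uniformly close to $h^*$.

**Step 2.** *Improving the exponent.* Each Newton stage gains a fixed power of $\lambda$ until the error is nearly optimal.

**Step 3.** *Expanding the last stage.* All terms other than $\Lambda$ are then of lower order. ∎

### 3.4 Lower Bounds

**Theorem 4.** *Fix $s>0$ and $\alpha>1$. There is $c_0>0$ such that the following hold for all large $n$. In both parts, the problems satisfy Assumptions 1 and 2 with constants that depend only on $\alpha$.*

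*(i) There are a bounded kernel and an input distribution such that every estimator has expected excess risk at least $c_0n^{-2s\alpha/(2s\alpha+1)}$ on some well-specified logistic regression problem.*

*(ii) For any $\gamma\in(0,1]$ and $n_0\le n/2$, let $\bar\theta$ be the average of the iterates $\theta_{n_0},\dots,\theta_{n-1}$ of SGD with stepsize $\gamma$, started at zero. There is a median regression problem with $R\le1$ on which $\mathbb E\|h_{\bar\theta}-h^*\|_2^2\ge c_0n^{-2s/(2s+1)}$.*

Part (i) is a standard Assouad argument, which we include to cover bounded targets with $s<1/2$. Part (ii) shows that the least-squares algorithm must be modified, even if its stepsize is tuned to $n$, $s$ and $\alpha$. The proof is in Appendix E.

## 4 Conclusion

We showed that the one-pass rates of kernel least squares extend to a broad class of convex losses at the same computational cost, for arbitrary bounded kernels and without saturation. For self-concordant losses, an online Newton algorithm also matches its least-squares oracle to first order. Choosing the stepsize without knowledge of $s$ and $\alpha$, and improving the rate for $s<(\alpha-1)/(2\alpha)$, are left for future work.

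# Appendices

## A Supporting Lemmas

The proofs of these lemmas are in Appendix F. Throughout, $\lambda=1/(\gamma m)$ and $L=1+\log(2m)$.

**Lemma 1.** *For $0\le u\le1/\gamma$, the following hold.*

1. *$0\le p(u)\le e^{-u/\lambda}$, and hence $u^tp(u)\le(t\lambda/e)^t$ for $t>0$.*
2. *$uq_i(u)\le1/m$ and $(u+\lambda)q_i(u)\le2/m$.*
3. *$ug(u)=1-p(u)$ and $u(u+\lambda)g(u)^2\le3$.*
4. *$\gamma\sum_{k=0}^{2m-1}(1-\gamma u)^{2k}\le3/(u+\lambda)$.*
5. *For $0\le j<2m$, $u(1-\gamma u)^j\le\frac1{\gamma(j+1)}$ and $(u+\lambda)(1-\gamma u)^j\le\frac3{\gamma(j+1)}$.*

**Lemma 2.** *Let $0\preceq A,H\preceq I/\gamma$ satisfy $|\langle x,(A-H)y\rangle|\le\tau\|x\|_A\|y\|_H$ for all $x,y$. Then for all $v\in\mathcal H$ and $s'\in[1/2,1]$,*
$$\|(p(A)-p(H))H^{s'-1/2}v\|_{A+\lambda}\le6\tau L\lambda^{s'}\|v\|,\qquad\|(q_i(A)-q_i(H))v\|_{A+\lambda}\le\frac{18\tau L^2}m\|v\|_{(H+\lambda)^{-1}}.$$

**Lemma 3.** *Under Assumption 3, $\ell''(y,t')\le e^{|t-t'|}\ell''(y,t)$. If $|t-t'|\le1$, then*
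$$|\ell'(y,t')-\ell'(y,t)-\ell''(y,t)(t'-t)|\le\ell''(y,t)(t'-t)^2.$$

**Lemma 4.** *Suppose Assumptions 1 and 3 hold, and let $s'=\min\{s,1\}$. Fix $\tilde\theta$ and set $\delta=\|\tilde\theta-\theta^*\|_{H+\lambda}/\sqrt\lambda$. If $R\delta\le1/2$ and $\gamma\beta R^2\le1/2$, then $\hat\theta=\mathrm{Stage}(h_{\tilde\theta},\ell'',\gamma,m)$ satisfies*
$$\mathbb E\|\hat\theta-\theta^*-\Lambda\|_{H+\lambda}^2\le C\Big[\lambda\delta^4+\delta^2L^2\lambda^{2s'}+(\gamma+\delta^2L^4)\frac{N_H(\lambda)}m+\frac1m\Big].$$
*Moreover, $\mathbb E\|\Lambda\|_{H+\lambda}^2\le C[\lambda^{2s}+N_H(\lambda)/m]$. The constant $C$ does not depend on $\tilde\theta$, $\gamma$ or $m$.*

## B Proof of Theorem 1

**Step 1.** *Decomposing the error.* Write $b_k=b(Z_k)$ and $\varepsilon_k=\varepsilon(Z_k)$. Let $\chi_k$ be $(h(Z_k)-\langle\theta_{k-1},b_k\rangle)b_k$ minus its conditional mean given the past. Then (3) becomes
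$$\theta_k=(I-\gamma A)\theta_{k-1}+\gamma S_b^*h+\gamma(\varepsilon_kb_k+\chi_k).$$
Unrolling and averaging gives the stated expansion with $\rho=\sum_iq_i(A)\chi_i$, which is a sum of martingale differences.

The mean residual is $r_k=h-S_b\mathbb E\theta_k=(I-\gamma T_b)^kh$. By Lemma 1(4),
$$\sum_{k<2m}\|r_k\|_2^2\le3D(h)/\gamma.\tag{7}$$

**Step 2.** *Bounding the covariance.* Let $V_k$ be the covariance operator of $\theta_k$. Define
$$\Gamma_k=\mathbb E[r_k(Z)^2b\otimes b],\qquad\mathcal M(V)=\mathbb E[\langle b,Vb\rangle\,b\otimes b].$$
The map $\mathcal M$ is linear and monotone, with $\mathcal M(I)\preceq R_b^2A$ and $\operatorname{tr}\mathcal M(V)\le R_b^2\operatorname{tr}(AV)$ for $V\succeq0$. Also $\operatorname{tr}\Gamma_k\le R_b^2\|r_k\|_2^2$.

The vector $\theta_{k-1}-\mathbb E\theta_{k-1}$ is centered and independent of $Z_k$. Bounding conditional covariances by second moments therefore gives
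$$\mathbb E[\chi_k\otimes\chi_k]\preceq\Gamma_{k-1}+\mathcal M(V_{k-1}),\tag{8}$$
$$V_k\preceq(I-\gamma A)V_{k-1}(I-\gamma A)+\gamma^2\big(2\sigma^2A+2\Gamma_{k-1}+\mathcal M(V_{k-1})\big).$$
Define $W_0=0$ and
$$W_k=(I-\gamma A)W_{k-1}(I-\gamma A)+\gamma^2\big(2\Gamma_{k-1}+\mathcal M(W_{k-1})\big).$$
Since $(I-\gamma A)^2\preceq I-\gamma A$ and $\gamma R_b^2\le1/2$,
$$4\gamma\sigma^2(I-\gamma A)^2+2\gamma^2\sigma^2A+4\gamma^3\sigma^2R_b^2A\preceq4\gamma\sigma^2I.$$
By induction, $V_k\preceq4\gamma\sigma^2I+W_k$. Taking traces in the definition of $W_k$ gives
$$\operatorname{tr}W_k\le\operatorname{tr}W_{k-1}-\tfrac\gamma2\operatorname{tr}(AW_{k-1})+2\gamma^2R_b^2\|r_{k-1}\|_2^2.$$
Telescoping yields $\sum_{k<2m}\operatorname{tr}(AW_k)\le2\sum_{k<2m}\|r_k\|_2^2$. Let $K_k=\Gamma_{k-1}+\mathcal M(W_{k-1})$. From (7) and (8),
$$\mathbb E[\chi_k\otimes\chi_k]\preceq4\gamma\sigma^2R_b^2A+K_k,\qquad\sum_{k=1}^{2m}\operatorname{tr}K_k\le\frac{9R_b^2D(h)}\gamma.$$

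**Step 3.** *Averaging.* Lemma 1(2) gives $(A+\lambda)q_i(A)^2\preceq4m^{-2}(A+\lambda)^{-1}$. By orthogonality of martingale differences,
$$\mathbb E\|\rho\|_{A+\lambda}^2\le\frac4{m^2}\Big(8m\gamma\sigma^2R_b^2N_A(\lambda)+\frac{9R_b^2D(h)}{\gamma\lambda}\Big),$$
which is (4). In the same way, $\mathbb E\|\sum_iq_i(A)\varepsilon_ib_i\|_{A+\lambda}^2\le8\sigma^2N_A(\lambda)/m$. Adding the two bounds, doubling, and using $\gamma R_b^2\le1/2$ gives (5). ∎

## C Proof of Theorem 2

**Step 1.** *Contracting the linearization error.* Condition on the stages before stage $j$, and let $\Delta=\|h_{\hat\theta_{j-1}}-h^*\|_2$. Stage $j$ is the recursion (3) with $b=\phi$, $\gamma=\gamma_j$ and $\zeta=\tilde h-\ell'(Y,\tilde h)/\beta$. Omitting the argument $X$ of $\tilde h$ and $h^*$, we write $\zeta=h^*+f+\varepsilon$, where
$$f=\tilde h-h^*-\frac{\psi(X,\tilde h)-\psi(X,h^*)}\beta,\qquad\varepsilon=-\frac{\ell'(Y,\tilde h)-\psi(X,\tilde h)+\psi(X,h^*)}\beta.$$
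By (1), $\mathbb E[\varepsilon\phi]=0$. Since $|\tilde h|\le M$, Assumption 1 gives $\mathbb E[\varepsilon^2\mid X]\le2G^2/\beta^2$ and $|f|\le(1-c)|\tilde h-h^*|$. Clipping does not increase the pointwise distance to $h^*$, so $\|f\|_2\le(1-c)\Delta$.

**Step 2.** *Bounding one stage.* Let $\lambda_j=1/(\gamma_jm_j)=m_j^{-\nu}/\gamma_0$. Apply Theorem 1 with $h=h^*+f$ and $\sigma^2=2G^2/\beta^2$. Since $Sg(\Sigma)S^*=I-p(T)$,
$$S\,\mathbb E\hat\theta_j-h^*=-p(T)h^*+(I-p(T))f.$$
We have $0\preceq I-p(T)\preceq I$, so convexity of the square gives
$$\|S\,\mathbb E\hat\theta_j-h^*\|_2^2\le\big(\|p(T)h^*\|_2+(1-c)\Delta\big)^2\le\frac{\|p(T)h^*\|_2^2}c+(1-c)\Delta^2.$$
In (5), use $D(h)\le2D(h^*)+2\Delta^2/\lambda_j$. The second term contributes $144\gamma_jR^2\Delta^2\le c\Delta^2/2$. Adding bias and variance, $E_j=\mathbb E\|h_{\hat\theta_j}-h^*\|_2^2$ satisfies
$$E_j\le\Big(1-\frac c2\Big)E_{j-1}+U_j,\qquad U_j=\frac{\|p(T)h^*\|_2^2}c+\frac{96G^2N_\Sigma(\lambda_j)}{\beta^2m_j}+\frac{144R^2D(h^*)}{m_j}.\tag{9}$$

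The choice of $\nu$ gives $a=2s\nu\le1-\nu/\alpha<1$. We bound the three terms of $U_j$ in turn.

- By Lemma 1(1), $\|p(T)h^*\|_2^2\le(s/e)^{2s}B^2\gamma_0^{-2s}m_j^{-a}$.
- By Assumption 2, $N_\Sigma(\lambda_j)/m_j\le Q\gamma_0^{1/\alpha}m_j^{-a}$.
- If $s\le1/2$, then $D(h^*)\le B^2\lambda_j^{2s-1}$. If $s>1/2$, then $D(h^*)\le B^2R^{4s-2}$. Since $R^2\le1/\gamma_0$, both cases give $R^2D(h^*)/m_j\le B^2\gamma_0^{-2s}m_j^{-a}$.

Thus $U_j\le Um_j^{-a}$, where $U=C_s\big(B^2\gamma_0^{-2s}/c+G^2Q\gamma_0^{1/\alpha}/\beta^2\big)$.

**Step 3.** *Summing over stages.* Set $m_0=1$. For $j\le J$, we have $(m_J/m_j)^a\le m_J/m_j\le2(1+c/4)^{J-j}$. Also $(1-c/2)(1+c/4)\le1-c/4$ and $E_0\le M^2$. Unrolling (9) gives
$$E_J\le(2M^2+8U/c)\,m_J^{-a}.$$
If exactly $J$ stages are complete after $n$ samples, then
$$n<\sum_{j=1}^{J+1}2m_j\le\frac{16}c\Big(1+\frac c4\Big)^{J+2}\le\frac{25m_J}c.$$
This proves the first claim.

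Now let $s\ge1/2$. The polar decomposition of $S$ gives $\theta^*=\Sigma^{s-1/2}v'$ with $\|v'\|\le B$. The conditional mean of $\hat\theta_J-\theta^*$ is $-p(\Sigma)\theta^*+g(\Sigma)S^*f$. By Lemma 1(1), Lemma 1(3) and (5),
$$\lambda_J\,\mathbb E\|\hat\theta_J-\theta^*\|^2=\mathcal O(\lambda_J^{2s}+E_{J-1}+U_J)=\mathcal O(m_J^{-2s\nu}).$$
Here $\nu=\alpha/(2s\alpha+1)$, so dividing by $\lambda_J$ proves the second claim. ∎

## D Proof of Theorem 3

In this proof, $\lesssim$ hides constants independent of $n$, and $n$ is large. Let
$$\kappa=s-\tfrac12,\qquad\kappa'=s'-\tfrac12,\qquad\eta=\kappa'/4,\qquad a_j=\min\{\kappa-\eta,\,(3+2j)\eta\}.$$
Then $a_0=3\eta$, $3\eta\le a_j\le a_{j-1}+2\eta$ for $j\ge1$, and the choice of $J$ gives $a_J=\kappa-\eta$. Define $\delta_j=\|\theta^{(j)}-\theta^*\|_{H+\lambda}/\sqrt\lambda$.

Since $1/n$ is a constant multiple of $\lambda^{2s+1/\alpha}$, we have $N_H(\lambda)/n\lesssim\lambda^{2s}$. For the same reason, the stepsizes of all Newton stages tend to zero.

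**Step 1.** *Obtaining a preliminary bound.* We have $H\preceq\beta\Sigma$ and $2\kappa'\le1$, so the Löwner–Heinz inequality gives $H^{2\kappa'}\preceq(\beta\Sigma)^{2\kappa'}$. By Douglas' range inclusion lemma, $\theta^*\in\operatorname{ran}H^{\kappa'}\subseteq\operatorname{ran}\Sigma^{\kappa'}$. Hence $h^*\in\operatorname{ran}T^{s'}$, and $\theta^*$ is its minimum-norm representative. Also $N_\Sigma(t)\le N_H(\mu t)$ for all $t>0$.

Assumption 2 therefore holds with exponent $s'$. Since $\alpha/(2s'\alpha+1)\ge\alpha/(2s\alpha+1)$, the two bounds of Theorem 2 give
$$\mathbb E\delta_0^2\lesssim\lambda^{2\kappa'}\log n=\lambda^{2a_0+2\eta}\log n.$$

**Step 2.** *Improving the exponent.* Condition on the stages before stage $j$, and suppose that $\delta_{j-1}\le\lambda^{a_{j-1}}$. Then Lemma 4 applies, and $\delta_{j-1}^2+L^2\lambda^{2\kappa'}\lesssim\lambda^{6\eta}$. Dividing the bounds of Lemma 4 by $\lambda$ gives
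$$\mathbb E[\delta_j^2\mid\text{past}]\lesssim\lambda^{2\kappa}\log n+\lambda^{2a_{j-1}+6\eta}\lesssim\lambda^{2a_j+2\eta}\log n.$$
Let $\Omega'_n$ be the event that $\delta_j\le\lambda^{a_j}$ for all $0\le j\le J$. Applying Markov's inequality $J+1$ times gives $\mathbb P(\Omega_n')\ge1-\mathcal O(\lambda^{2\eta}\log n)$.

**Step 3.** *Expanding the last stage.* The event $\Omega_n'$ is independent of the samples of the last stage. On it, $\delta_J\le\lambda^{\kappa-\eta}\le\lambda^{3\eta}$. The four terms in Lemma 4 then satisfy
$$\lambda\delta_J^4\le\lambda^{2s+4\eta},\quad\delta_J^2L^2\lambda^{2s'}\le L^2\lambda^{2s+6\eta},\quad(\gamma+\delta_J^2L^4)\frac{N_H(\lambda)}m=o(\lambda^{2s}),\quad\frac1m\lesssim\lambda^{2s+1/\alpha}.$$
This proves the first claim for any $\Omega_n\subseteq\Omega_n'$. Together with the bound on $\Lambda$ in Lemma 4, it also gives $\mathbb E[\|\hat\theta-\theta^*\|^2\mathbf 1_{\Omega_n'}]\lesssim\lambda^{2\kappa}$. Hence
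$$\Omega_n=\Omega'_n\cap\{\|\hat\theta-\theta^*\|\le\lambda^{\kappa/2}\}$$
has probability tending to one. On $\Omega_n$, Taylor's formula, (1) and Lemma 3 give
$$\mathcal E(\hat\theta)\le\tfrac12\exp(R\lambda^{\kappa/2})\,\|\hat\theta-\theta^*\|_H^2.$$
It follows that $\mathbb E[\mathcal E(\hat\theta)\mathbf 1_{\Omega_n}]\le\frac12\mathbb E\|\Lambda\|_H^2+o(\lambda^{2s})$.

Finally, Lemma 1(2) gives $u^2q_i(u)^2\le2u/(m^2(u+\lambda))$. The $\xi_i$ are independent and centered, so
$$\mathbb E\|\Lambda\|_H^2\le(s/e)^{2s}B^2\lambda^{2s}+4\sigma_*^2N_H(\lambda)/m.$$
Since $2m/n\to1$, the second claim follows. ∎

## E Proof of Theorem 4

**Part (i).** Let $X$ be uniform on $[0,1)$, and let $e_{j,k}$, with $j\ge0$ and $0\le k<2^j$, be the orthonormal Haar functions. Set $\phi(x)=(2^{-j\alpha/2}e_{j,k}(x))_{j,k}$. Then $\|\phi\|^2=\sum_j2^{j(1-\alpha)}<\infty$, and
$$N_\Sigma(\lambda)\le\sum_j2^j\min\{1,2^{-j\alpha}/\lambda\}\le Q_\alpha\lambda^{-1/\alpha}.$$
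Choose $N=2^j$ with $n^{1/(2s\alpha+1)}\le N<2n^{1/(2s\alpha+1)}$, and let $\delta=N^{-s\alpha}$. For $\omega\in\{\pm1\}^N$, define $h_\omega=\delta N^{-1/2}\sum_k\omega_ke_{j,k}$. This function takes the values $\pm\delta$ and satisfies Assumption 2 with $B=1$.

Let $\mathbb P(Y=1\mid X)=\pi(h_\omega(X))$, where $\pi$ is the sigmoid. Changing one sign of $\omega$ changes the law of the sample by a Kullback–Leibler divergence of
$$(n/N)\,\delta\tanh(\delta/2)\le n\delta^2/(2N)\le1/2,$$
and hence by at most $1/2$ in total variation. For uniformly random $\omega$, any estimator of $\omega_k$ therefore errs with probability at least $1/4$.

By Pinsker's inequality, a predictor $\hat h$ has excess risk at least $2\|\pi(\hat h)-\pi(h_\omega)\|_2^2$. On the support of $e_{j,k}$, the two candidates for $\pi(h_\omega)$ are at $L^2$ distance $\tanh(\delta/2)/\sqrt N$. Estimate $\omega_k$ by the candidate nearer to $\pi(\hat h)$. Each wrong sign then contributes at least $\tanh^2(\delta/2)/(2N)$ to the excess risk. The average excess risk is thus at least $\tanh^2(\delta/2)/8$, which is of order $n^{-2s\alpha/(2s\alpha+1)}$.

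**Part (ii).** Take $\mathcal H=\mathbb R$, a constant feature $\phi=\sqrt u$ with $u\le1$, and a constant target $h^*\in[0,u^s]$. Let $\ell'(y,t)=\mathbf 1\{y\le t\}-1/2$. Let $Y-h^*$ have density $1/4$ on $[-2,0]$ and $1/2$ on $[0,1]$. Assumptions 1 and 2 hold with $M=G=B=Q=1$, $\mu=1/4$ and $\beta=1/2$.

Let $\eta=\gamma u$ and $z_k=h_{\theta_k}-h^*$. Then $z_{k+1}=z_k-\eta g_k$, where $g_k=\pm1/2$. Its conditional mean $\Psi(z_k)$ is given by $\Psi(z)=\min\{z,1\}/2$ for $z\ge0$ and $\Psi(z)=\max\{z,-2\}/4$ for $z\le0$. Outside $(-2,1)$ every step points toward zero, so $z_k\in[-5/2,3/2]$. On this interval,
$$z^2/5\le z\Psi(z)\le z^2/2,\qquad\Psi(z)\ge(7z+|z|)/24.\tag{10}$$
Let $\gamma_*=n^{-2s/(2s+1)}$, and let $\bar z=h_{\bar\theta}-h^*$.

**Case 1:** $\gamma\ge\gamma_*$. Take $u=1$ and $h^*=0$. We have $\mathbb Ez_{k+1}^2=\mathbb Ez_k^2-2\gamma\mathbb E[z_k\Psi(z_k)]+\gamma^2/4$. By (10), $\mathbb Ez_k^2\le5\gamma/8$ for all $k$, and $\mathbb Ez_k^2\ge\gamma/8$ for $k\ge1/\gamma$. Similarly,
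$$\mathbb Ez_{k+1}^4\le(1-\tfrac45\gamma)\mathbb Ez_k^4+\tfrac32\gamma^2\mathbb Ez_k^2+\tfrac1{16}\gamma^4,$$
so $\mathbb Ez_k^4\le5\gamma^2/4$. For $k\ge1/\gamma$, Hölder's inequality gives
$$\mathbb E|z_k|\ge(\mathbb Ez_k^2)^{3/2}(\mathbb Ez_k^4)^{-1/2}\ge\sqrt\gamma/26.$$
Since $\gamma n\ge\gamma_*n\to\infty$, this covers at least a third of the averaged indices. Moreover,
$$\sum_{k=n_0}^{n-1}\mathbb E\Psi(z_k)=\frac{\mathbb Ez_{n_0}-\mathbb Ez_n}\gamma\le\frac2{\sqrt\gamma}.$$
Averaging the second inequality of (10) now yields
$$7\,\mathbb E\bar z\le-\frac{\sqrt\gamma}{78}+\frac{96\sqrt\gamma}{\gamma n}.$$
For large $n$, this gives $\mathbb E\bar z^2\ge c_0\gamma\ge c_0\gamma_*$.

**Case 2:** $\gamma<\gamma_*$. Take $u=n^{-1/(2s+1)}$ and $h^*=u^s=\sqrt{\gamma_*}\ge n^{-1/2}$, so that $\eta n\le1$. We have $\mathbb Ez_k^2\le(h^*)^2+k\eta^2/4$ and $|\Psi(z)|\le|z|/2$. For $k\le n$, it follows that
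$$|\mathbb Eh_{\theta_k}|\le\frac{\eta n}2\Big(h^*+\frac{\eta\sqrt n}2\Big)\le\frac34h^*.$$
Hence $\mathbb E\bar z^2\ge\gamma_*/16$. ∎

## F Proof of Supporting Lemmas in Appendix A

**Proof of Lemma 1.** Item 1 follows from $p(u)\le(1-\gamma u)^m$ and maximization of $u^te^{-u/\lambda}$. The other items use $\gamma u\sum_{k\ge0}(1-\gamma u)^k\le1$.

For item 2, this inequality gives $uq_i\le1/m$. Since $q_i$ has at most $m$ terms, $\lambda q_i\le\lambda\gamma=1/m$.

For item 3, summing the geometric series in $i$ gives $ug=1-p\le1$. Also $\lambda g\le2m\gamma\lambda=2$.

For item 4, the left side is at most $1/u$ and at most $2/\lambda$.

For item 5, we have $(j+1)\gamma u(1-\gamma u)^j\le\gamma u\sum_{k\le j}(1-\gamma u)^k\le1$ and $\lambda\le2/(\gamma(j+1))$. ∎

**Proof of Lemma 2.** For $1\le k\le2m$, let
$$\Delta_k=(I-\gamma A)^k-(I-\gamma H)^k=-\gamma\sum_{i=0}^{k-1}(I-\gamma A)^{k-1-i}(A-H)(I-\gamma H)^i.$$
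By Lemma 1(5), $\|A^{1/2}(A+\lambda)^{1/2}(I-\gamma A)^{k-1-i}\|\le3/(\gamma(k-i))$. Testing against a unit vector and using the hypothesis gives, for every $y$,
$$\|\Delta_ky\|_{A+\lambda}\le3\tau\sum_{i=0}^{k-1}\frac{\|(I-\gamma H)^iy\|_H}{k-i}.\tag{11}$$
We also use $\sum_{i=0}^{k-1}\frac1{(k-i)(i+1)}=\frac2{k+1}\sum_{i=1}^k\frac1i\le\frac{2L}k$.

First take $y=H^{s'-1/2}v$. Since $s'\le1$, Lemma 1(5) gives
$$\|(I-\gamma H)^iy\|_H\le(\gamma(i+1))^{-s'}\|v\|\le\frac{\gamma^{-s'}k^{1-s'}}{i+1}\|v\|.$$
By (11), $\|\Delta_ky\|_{A+\lambda}\le6\tau L(\gamma k)^{-s'}\|v\|$. Averaging over $m<k\le2m$ proves the first claim.

Next take $y=v$. Lemma 1(5) gives $\|(I-\gamma H)^iv\|_H\le3\|v\|_{(H+\lambda)^{-1}}/(\gamma(i+1))$. By (11),
$$\|\Delta_kv\|_{A+\lambda}\le\frac{18\tau L}{\gamma k}\|v\|_{(H+\lambda)^{-1}}.$$
The operator $q_i(A)-q_i(H)$ is $\gamma/m$ times a sum of $\Delta_k$ over distinct $k\le2m$, where $\Delta_0=0$. Summing proves the second claim. ∎

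**Proof of Lemma 3.** The derivative of $\log\ell''(y,\cdot)$ is at most one in absolute value, which gives the first claim. Integrating it bounds the left side of the second claim by $\ell''(y,t)(e^x-1-x)$ with $x=|t-t'|$. For $x\le1$, we have $e^x-1-x\le x^2$. ∎

**Proof of Lemma 4.** Let $\tilde h=h_{\tilde\theta}(X)$, $\tilde w=\ell''(Y,\tilde h)$ and $w^*=\ell''(Y,h^*)$. The stage is the recursion (3) with $b=\sqrt{\tilde w}\,\phi$, $R_b^2=\beta R^2$ and $\zeta=S_b\theta^*+f+\varepsilon$, where
$$f=\frac{\ell'(Y,h^*)-\ell'(Y,\tilde h)-\tilde w(h^*-\tilde h)}{\sqrt{\tilde w}},\qquad\varepsilon=-\frac{\ell'(Y,h^*)}{\sqrt{\tilde w}}.$$
Since $|\tilde h-h^*|\le R\delta\le1/2$, Lemma 3 has three consequences.

- We have $H/2\preceq A\preceq2H$, and hence $N_A\le2N_H$. As $\varepsilon b=-\xi$, Theorem 1 applies with $\sigma^2=2\sigma_*^2$.
- We have $|\tilde w-w^*|\le2\sinh(R\delta/2)\sqrt{\tilde ww^*}$. By the Cauchy–Schwarz inequality, Lemma 2 applies with $\tau=2R\delta$.
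- We have $\|f\|_2^2\le(R\delta)^2\|\tilde\theta-\theta^*\|_A^2\le2R^2\lambda\delta^4$.

Theorem 1 and the identity $g(A)A=I-p(A)$ give
$$\hat\theta-\theta^*-\Lambda=g(A)S_b^*f+(p(H)-p(A))\theta^*+\sum_i(q_i(H)-q_i(A))\xi_i+\rho.$$
We bound the mean square of each term in the norm $\|\cdot\|_{A+\lambda}$, which is equivalent to $\|\cdot\|_{H+\lambda}$.

The first term is bounded by $3\|f\|_2^2\le C\lambda\delta^4$, by Lemma 1(3).

The second is bounded by $C\delta^2L^2\lambda^{2s'}$, by Lemma 2 and $\theta^*=H^{s'-1/2}(H^{s-s'}v)$.

The third is a sum of independent centered vectors, and $\mathbb E\|\xi\|_{(H+\lambda)^{-1}}^2\le\sigma_*^2N_H(\lambda)$. Lemma 2 bounds it by $C\delta^2L^4N_H(\lambda)/m$.

For the fourth, $D(S_b\theta^*+f)\le2\|\theta^*\|^2+2\|f\|_2^2/\lambda\le C$. Thus (4) bounds it by $C(\gamma N_H(\lambda)+1)/m$.

Adding these bounds proves the first claim. The bound on $\Lambda$ follows from (6) and Lemma 1(1)–(2). ∎

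## References

Agarwal, A., Kakade, S., Karampatziakis, N., Song, L., and Valiant, G. (2014). Least squares revisited: Scalable approaches for multi-class prediction. *ICML*.

Babichev, D. and Bach, F. (2018). Constant step size stochastic gradient descent for probabilistic modeling. arXiv:1804.05567.

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*.

Bai, J., Christmann, A., and Shi, L. (2025). Truncated kernel stochastic gradient descent with general losses and spherical radial basis functions. arXiv preprint.

Beugnot, G., Mairal, J., and Rudi, A. (2021). Beyond Tikhonov: Faster learning with self-concordant losses via iterative regularization. *NeurIPS*.

Böhning, D. and Lindsay, B. (1988). Monotonicity of quadratic-approximation algorithms. *Annals of the Institute of Statistical Mathematics*.

Chen, Q., Ding, S., and Fang, C. (2026). Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951.

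Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*.

Dieuleveut, A., Durmus, A., and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*.

Frostig, R., Ge, R., Kakade, S., and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.

Guo, Z.-C., Christmann, A., and Shi, L. (2023). Optimality of robust online learning. arXiv:2304.10060.

Jain, P., Kakade, S., Kidambi, R., Netrapalli, P., Pillutla, V. K., and Sidford, A. (2017). A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). *FSTTCS*.

Marteau-Ferey, U., Ostrovskii, D., Bach, F., and Rudi, A. (2019). Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. *COLT*.

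Mücke, N., Neu, G., and Rosasco, L. (2019). Beating SGD saturation with tail-averaging and minibatching. *NeurIPS*.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Tarrès, P. and Yao, Y. (2014). Online learning as stochastic approximation of regularization paths: Optimality and almost-sure convergence. *IEEE Transactions on Information Theory*.

Xu, T., Wang, Z., and Liang, Y. (2020). Non-asymptotic convergence analysis of two time-scale (natural) actor-critic algorithms. arXiv preprint.

Ying, Y. and Pontil, M. (2008). Online gradient descent learning algorithms. *Foundations of Computational Mathematics*.

Ying, Y. and Zhou, D.-X. (2006). Online regularized classification algorithms. *IEEE Transactions on Information Theory*.

Ying, Y. and Zhou, D.-X. (2017). Unregularized online learning algorithms with general loss functions. *Applied and Computational Harmonic Analysis*.
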